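# The Limits of Capacity Planning in Random Stable Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the capacity expansion problem of Bobbio et al. (2021), we ask how far a budget of extra school seats can lower the students' average rank in a stable matching when seats remain scarce. We study random markets with $m$ schools of bounded capacity and bounded popularity, about $\lambda m$ students with complete logit preferences, and an independent lottery at each school. The budget is linear in $m$ and leaves the market $j$ seats short, where $1\le j=o(m)$. We show that, with high probability, the optimal average rank is $m(j/m)^{\alpha+o(1)}$. The exponent $\alpha\in(0,1)$ solves an explicit equation involving $\lambda$ and the distribution of initial capacities, but not the popularities. The lower bound holds for every plan and every stable matching. A randomized polynomial-time algorithm attains any smaller exponent while adding a bounded number of seats to each school. In contrast, if $j\to\infty$, any rule that ignores the lotteries has average rank $\Omega(m/\log(m/j))$ with high probability. This includes the heuristic LPH of Bobbio et al., which for large $\lambda$ can miss the optimum by a factor $n^{1-\varepsilon}$ on uniformly random instances with $n$ students.

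## 1. Introduction

Clearinghouses that assign students to schools often have some control over the number of seats. Bobbio et al. (2021) formalize this as the *capacity expansion problem*: allocate a budget of extra seats and choose a stable matching of the expanded market so as to minimize the sum of the students' ranks. They give exact methods and two heuristics, Greedy and LPH. On Chilean data, both heuristics come within 3% of the best solution found, and moderate limits on each school's expansion cost little. They also note that LPH can be run before the lotteries are drawn.

In their application, students still outnumber seats for most of the budgets considered. Even a tiny shortage of this kind is known to be costly. With $m$ unit-capacity schools, $m+1$ students and uniformly random lists, the students' average rank is of order $m/\log m$ in every stable matching. With $m$ students, it can be of order $\log m$ (Ashlagi et al. 2017). That result takes capacities as given, whereas a planner chooses among exponentially many capacity vectors after seeing the instance.

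In this paper, we determine how much of the cost of a shortage this freedom can remove. The planner can gain a power of the market size, but an explicit power always remains. A rule that ignores the lotteries obtains none of this gain in the exponent.

### 1.1. Contributions

All our results concern the random market of Assumption 1 below. It has complete logit preferences, bounded capacities and popularities, and independent lotteries. The budget is linear in $m$ and leaves a shortage of $j$ seats, with $1\le j=o(m)$.

*A lower bound for all plans.* With high probability, no plan brings the average rank below $m(j/m)^{\alpha+\varepsilon}$ (Theorem 1(i)). The exponent $\alpha$ is defined by Equation (1). It is the same for uniform preferences and for preferences correlated through school popularity.

*A matching construction.* A randomized polynomial-time algorithm reaches $m(j/m)^{\alpha-\varepsilon}$ (Theorem 1(ii)). It respects any fixed integer bound on each school's expansion that exceeds the limiting budget per school. Hence such bounds do not change the exponent.

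*Limits of lottery-free planning.* Any rule that sets capacities from preferences alone has average rank $\Omega(m/\log(m/j))$. This holds with probability at least $1/3-o(1)$, and with high probability if $j\to\infty$ (Theorem 2). Thus the empirical accuracy of LPH does not extend to a guarantee, even on uniformly random instances.

### 1.2. Organization

Section 2 reviews related work, and Section 3 presents the model. Section 4 determines the optimal value, Section 5 treats lottery-free heuristics, and Section 6 concludes. The proofs are in the Appendix.

## 2. Related Work

*Capacity expansion.* Bobbio et al. (2022) show that the problem is NP-hard to approximate within a polynomial factor. Chen and Csáji (2023) and Gokhale et al. (2024) study the complexity of capacity changes for other objectives, and Abe et al. (2022) propose a tree-search heuristic. These works give worst-case or experimental results. We are not aware of a published analysis of the optimal value in a random market with a shortage.

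*Random matching markets.* Wilson (1972) and Pittel (1989) analyze balanced markets. The closest work to ours is Ashlagi et al. (2017) on unbalanced markets; see Cai and Thomas (2019) and Mauras et al. (2025) for other proofs. Ashlagi and Nikzad (2020) and Arnosti (2022) compare lotteries under a shortage, and Ashlagi et al. (2020) allow for popularity. In these papers, capacities do not depend on the realized lists. Theorem 2 extends the long-side lower bound to capacities chosen from the preferences. Its proof uses Wilson's coupon-collector argument and the truncation argument of Immorlica and Mahdian (2005), as in Cai and Thomas. Theorem 1 shows that the bound fails once capacities may also depend on priorities, and identifies what replaces it.

*Techniques.* We describe matchings by cutoffs (Azevedo and Leshno 2016) and repair them by vacancy chains (Wu and Roth 2018). Replacing a random optimization problem by a recursion on a Poisson tree follows Aldous and Steele (2004), Aldous and Bandyopadhyay (2005), and Wästlund (2012). The use of stable laws in such recursions goes back at least to Durrett and Liggett (1983).

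## 3. Model

### 3.1. Capacity Expansion

There are $n$ students and $m$ schools, and school $c$ has initial capacity $q_c$. All lists are strict and complete. The rank of an assigned student is the position of her school in her list. An unassigned student has rank $m+1$; for complete lists, this is the value of both penalties used in the experiments of Bobbio et al. (2021). A matching is *stable* if no student prefers a school that has a free seat or holds a student of lower priority.

**Problem 1 (Capacity Expansion).** Given a budget $B$, choose $\mathbf t\in\mathbb Z_+^m$ with $\sum_c t_c\le B$, and a matching $\mu$ that is stable under capacities $\mathbf q+\mathbf t$, to minimize the average rank.

We call such a pair $(\mathbf t,\mu)$ *feasible*. The *residual shortage* is $j=n-\sum_cq_c-B$. If $j\ge1$, every feasible pair fills all schools and leaves at least $j$ students unassigned.

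### 3.2. Random Market

**Assumption 1.** Fix $\bar w\ge1$, a distribution $\nu$ on finitely many positive integers with mean $\bar q$, and $\lambda>\bar q$. As $m\to\infty$:

1. We have $n/m\to\lambda$. Every $q_c$ lies in the support of $\nu$, and the fraction of schools with capacity $q$ tends to $\nu_q$.
2. School $c$ has a popularity $w_c\in[1,\bar w]$. Each student independently forms her list by drawing schools without replacement, with probabilities proportional to $w_c$.
3. Each school has an independent, uniformly random priority order.
4. We have $1\le j=o(m)$.

Thus $B/m\to\lambda-\bar q$. Equal popularities give uniformly random preferences. "With high probability" (w.h.p.) means with probability tending to one. Throughout,
$$\omega=m/j,\qquad R=(\log\omega)^2,$$
so $\omega\to\infty$ and $\omega\le m$. Implicit constants may depend on the fixed parameters.

We generate the market from independent *marks*. For each student $s$ and school $c$, let $U_{sc}$ be exponential with rate $w_c$, and let $V_{sc}$ be uniform on $[0,w_c]$. Students prefer smaller $U$, and schools prefer smaller $V$. The mark $(U_{sc},V_{sc})$ has density $e^{-w_cu}$ on its support. For a small constant $\eta\in(0,1/10)$ and $\zeta=\eta/\bar w$, this density is therefore at most $1$ everywhere and at least $1-\eta$ on $(0,\zeta]\times(0,1]$. This is why popularities drop out of the answer.

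Chernoff bounds at powers of two show that, w.h.p.,
$$\frac{mx}{8}\le|\{c:U_{sc}\le x\}|\le4\bar wmx\quad\text{for all $s$ and all }x\in\Big[\frac{\log^2m}{m},\frac12\Big].\tag{$*$}$$

## 4. The Optimal Value

Let $\tau_1<\tau_2<\cdots$ be the points of a rate-one Poisson process. For $\beta\in(0,1)$, define
$$g(\beta)=\sum_q\nu_q\,\mathbb E\Big[\big(\tau_1^{1/\beta}+\dots+\tau_q^{1/\beta}\big)^\beta\Big],\qquad \varphi(\beta)=\frac{\pi\beta}{\sin\pi\beta}\,g(\beta).$$
The function $g$ is continuous and nondecreasing, with $g(0+)=\bar q$. Hence $\varphi$ increases strictly from $\bar q$ to $\infty$, and there is a unique $\alpha\in(0,1)$ with
$$\varphi(\alpha)=\lambda.\tag1$$

**Theorem 1.** *Under Assumption 1, fix $\varepsilon>0$ and an integer $b>\lambda-\bar q$. The following hold w.h.p.*

*(i) Every feasible pair has average rank at least $m(j/m)^{\alpha+\varepsilon}$.*

*(ii) Some feasible pair with $t_c\le b$ for all $c$ has average rank at most $m(j/m)^{\alpha-\varepsilon}$. A randomized algorithm that knows the parameters finds one with polynomially many arithmetic operations.*

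**Example 1.** With unit initial capacities, $g\equiv1$. For $\lambda=1.1$, $\pi/2$ and $2$, we get $\alpha\approx0.24$, $\alpha=1/2$ and $\alpha\approx0.60$. Moreover, $\alpha\to1$ as $\lambda\to\infty$. For instance, if $\lambda=\pi/2$ and the market ends one seat short, the optimal average rank is $m^{1/2+o(1)}$.

**Remark 1.** The last seat matters greatly. Suppose $j=0$ and the extra seats are spread evenly, and run student-proposing deferred acceptance. While $k$ seats are vacant, each proposal fills one with probability $\Omega(k/m)$. The expected average rank is therefore $O(\log m)$, against an optimum of $m^{1-\alpha+o(1)}$ for $j=1$.

### 4.1. Supports in a Poisson Tree

An unassigned student forces every school to fill its initial seats with students of higher priority than hers. Each of those students imposes the same requirement on every school she prefers to her own, and so on. The planner can choose which students fill the seats, but cannot stop the cascade. The exponent $\alpha$ measures the slowest growth that she can arrange.

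To formalize this, consider a rooted tree whose levels alternate between students and schools. Each school has a capacity, and each edge has a mark $(u,v)$.

- The *threshold* $u_s$ of a student is the $u$-mark of the edge to her parent. The *ceiling* $v_c$ of a school is the $v$-mark of the edge to its parent. The root has threshold or ceiling $1$.
- A child of student $s$ is *relevant* if its edge has $u<u_s$. A child of school $c$ is relevant if its edge has $v<v_c$.

**Definition 1 (Support).** A support is a subtree containing the root in which every school $c$ has exactly $q_c$ children, all relevant, and every student has exactly her relevant children.

In the *Poisson tree* with rates $(\kappa,\kappa')$, the marks of the edges from a student to her children form a Poisson process of intensity $\kappa$ on $(0,\infty)^2$. Those from a school have intensity $\kappa'$. Capacities are independent with law $\nu$. Let $\mathbb T(a,L,d)$ be the part reachable from the root by at most $d$ edges with marks in $(0,a]\times(0,L]$.

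**Lemma 1.** *Let $\theta>1$ and $\kappa\varphi(1/\theta)>\kappa'$. There is $C$ such that, for each $A\ge2$, there are $L\in[1,A^C]$ and an odd $d\le C\log A$ with the following property. For every $a$ and every capacity of the root school, with probability at least $1/2$, every support of the school-rooted tree $\mathbb T(a,L,d)$ has $\sum_su_s^\theta\ge A$.*

**Lemma 2.** *Let $\theta>1$ and $\kappa\varphi(1/\theta)<\kappa'$. There are $C$ and $\sigma>0$ such that, for each $L\ge2$, there is an odd $d\le C\log L$ with the following property. With probability at least $\sigma$, the student-rooted tree $\mathbb T(1,L,d)$ has a support with $\sum_s(1+Lu_s)\le CL^\theta$.*

Next, we transfer these facts to the market. Call a property of trees *increasing* if it is preserved when schools gain children or students lose children, together with their descendants. Call it *decreasing* if its negation is increasing. The property in Lemma 1 is decreasing, and the one in Lemma 2 is increasing. Let $\mathbb T^-$ have rates $(1+2\eta,(1-2\eta)\lambda)$, and let $\mathbb T^+$ have rates $(1-2\eta,(1+2\eta)\lambda)$.

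Take $x_0,y_0>0$ with $x_0y_0=1/m$, and $a,L\ge1$ with $ax_0\le\zeta$ and $Ly_0\le1$. The *box graph* $G$ joins $s$ and $c$ if the rescaled mark $(U_{sc}/x_0,V_{sc}/y_0)$ lies in $(0,a]\times(0,L]$.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $\sigma>0$, and let $aL\le(\log\omega)^{O(1)}$ and $d=O(\log\log\omega)$. Delete at most $m\omega^{-\varepsilon}$ vertices from $G$ and designate $N\le m\omega^{-\varepsilon}$ roots on one side, both independently of the remaining marks. Let $\mathcal A$ be an increasing property with probability at least $\sigma$ in $\mathbb T^-(a,L,d)$, or a decreasing property with probability at least $\sigma$ in $\mathbb T^+(a,L,d)$, for every root capacity.*

*Then, for large $m$ and with probability at least $1-e^{-\sigma N/32}$, the remaining graph contains at least $\sigma N/8$ disjoint trees of depth at most $d$ with property $\mathcal A$. Each is rooted at the only root it contains, has at most $\omega^{\varepsilon/4}$ vertices, and includes all edges at its vertices of depth less than $d$.*

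We prove Lemmas 1–3 in Appendix A.

### 4.2. Lower Bound

Fix $\beta\in(\alpha,1)$ and $\varepsilon\in(0,1-\beta)$, and let $\theta=1/\beta$. Given a feasible pair, put $x_s=\min\{U_{s,\mu(s)},\omega^{-\varepsilon}\}$, with $x_s=\omega^{-\varepsilon}$ if $s$ is unassigned. The next lemma says that badly placed students force further badly placed students, whatever the plan.

**Lemma 4.** *W.h.p., the following holds for every feasible pair, every integer $k\in[j,m\omega^{-\varepsilon}]$, and every power of two $x\in[\omega^{-\beta-\varepsilon}/2,\omega^{-\varepsilon}]$. If $k$ students have $x_s\ge x$, then some set of at most $k\omega^{\varepsilon/2}$ students has $\sum_sx_s^\theta\ge kRx^\theta/100$.*

In Appendix B, we prove this lemma and deduce Theorem 1(i).

### 4.3. Upper Bound

Fix $\beta\in(0,\alpha)$ and $\varepsilon\in(0,\beta/3)$, and put
$$\theta=1/\beta,\qquad y^*=\omega^{\beta-2\varepsilon}/m,\qquad y_1=\omega^{-\varepsilon}y^*.$$
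Given *cutoffs* $\mathbf p$, school $c$ is *available* to $s$ if $V_{sc}<p_c$. Let $\mu_{\mathbf p}$ assign each student to her favorite available school, if there is one. If $|\mu_{\mathbf p}(c)|\ge q_c$ for all $c$, then $\mu_{\mathbf p}$ is stable for $t_c=|\mu_{\mathbf p}(c)|-q_c$. The budget is respected exactly when at least $j$ students are unassigned. We therefore want high cutoffs that fill the schools and still exclude $j$ students.

A *constraint* $(c,y)$ requires $p_c\le y$ and has *weight* $y^{-\theta}$. A set $\mathcal K$ of constraints *shuts $s$ out* of $c$ if it contains some $(c,y)$ with $y\le V_{sc}$. It *secures* $(c,y)$ if there are $q_c$ students with $V_{sc}<y$, each shut out of every school she prefers to $c$. In that case, any $\mathbf p$ that satisfies $\mathcal K$ and has $p_c=y$ gives $c$ at least $q_c$ students.

Call a constraint *dyadic* if $y$ is a power of two, and *large* if $y\ge R/(\zeta m)$.

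**Definition 2 (Refinement).** A refinement of $(c,y)$ is a pair of sets of constraints $(I,O)$ such that $(c,y)\in I$ and $I\cup O$ secures every member of $I$. In addition, the members of $O$ are dyadic and large, with total weight at most $y^{-\theta}/2$.

**Lemma 5.** *For small enough $\eta$, let $\frac{\log\omega}{4m}\le y\le y^*$ and $h=\min\{R,\zeta my\}$. For each school $c$, a polynomial-time procedure finds a refinement of $(c,y)$ with $|I|\le(\log\omega)^{O(1)}$, with probability $1-e^{-\Omega(h)}$. This remains true if one student is removed from the market.*

Repeated refinement lets us exclude $2j$ students while constraining only $o(m)$ schools below $y^*$. The next lemma handles the other schools.

**Lemma 6.** *A polynomial-time procedure finds cutoffs $\bar{\mathbf p}\in[y_1,y^*]^m$ such that the expected number of schools with $|\mu_{\bar{\mathbf p}}(c)|<q_c$ is $o(j)$.*

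In Appendix C, we prove both lemmas and deduce Theorem 1(ii).

## 5. Heuristics

Call a rule for choosing $\mathbf t$ *lottery-free* if it depends only on preferences, initial capacities, the budget and independent randomness. LPH chooses $\mathbf t$ by solving the linear program obtained by dropping stability. It is lottery-free as long as ties between optimal solutions are broken without using priorities.

**Theorem 2.** *Under Assumption 1, fix a lottery-free rule. With probability at least $1-\frac{4}{3(j+1)}-o(1)$, every stable matching of the resulting market has average rank $\Omega(m/\log(m/j))$.*

We defer the proof to Appendix D. Combining Theorems 1(ii) and 2 gives the following.

**Corollary 1.** *Under Assumption 1 with $j\to\infty$, for every $\varepsilon>0$ the objective value of LPH is w.h.p. at least $(m/j)^{\alpha-\varepsilon}$ times the optimum. In particular, take unit capacities, uniform preferences and $j=\lceil\log m\rceil$. For every $\varepsilon>0$ and all large enough $\lambda$, the ratio is w.h.p. at least $n^{1-\varepsilon}$.*

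This is almost the worst possible, since all ranks lie between $1$ and $m+1$.

## 6. Conclusions

In the random markets of Assumption 1, we determined the optimal value of the capacity expansion problem up to a factor $(m/j)^{o(1)}$. The exponent does not depend on popularities, and bounds $b>\lambda-\bar q$ on each school's expansion leave it unchanged. Reaching it requires looking at the lotteries.

Our results are asymptotic and assume complete lists and a linear budget, so they do not contradict the experiments of Bobbio et al. (2021). We leave open the effect of short lists, the exact lower-order factors, and the exponent achieved by Greedy, which does use the lotteries.

## Appendix A. Appendix to Section 4.1

### A.1. One Step of the Recursion

Let $\beta=1/\theta$. The ceilings of the relevant children of a student with threshold $u$ form a Poisson process of rate $\kappa u$. The thresholds of the relevant children of a school with ceiling $v$ form one of rate $\kappa'v$. By rescaling, each value defined below has the law of $u^\theta$ times its value at threshold $1$, or of $v^{-\theta}$ times its value at ceiling $1$.

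Let $(v_i)$ be Poisson of rate $\kappa$, and let $Y_i\ge0$ be i.i.d. with $\chi=\mathbb EY^\beta\in(0,\infty)$. Put $S=\sum_iv_i^{-\theta}Y_i$. The Poisson Laplace functional gives
$$\mathbb Ee^{-zS}=\exp\big(-\kappa\Gamma(1-\beta)\chi z^\beta\big).$$
So the law of $S$ depends on $Y$ only through the scale factor $\chi^\theta$. Integrating against $z^{\beta-1}/\Gamma(\beta)$ and using $\Gamma(1-\beta)\Gamma(1+\beta)=\pi\beta/\sin\pi\beta$, we obtain
$$\mathbb ES^{-\beta}=\frac{\sin\pi\beta}{\pi\beta}\cdot\frac1{\kappa\chi}.\tag2$$

Next, let $(u_i)$ be Poisson of rate $\kappa'$, and let $X_i>0$ be i.i.d. with $0<\mathbb EX^{-\beta}<\infty$. The points $u_iX_i^\beta$ are Poisson of rate $\kappa'\mathbb EX^{-\beta}$. Hence the sum of the $q$ smallest values of $u_i^\theta X_i$ has the law of
$$\big(\kappa'\,\mathbb EX^{-\beta}\big)^{-\theta}\big(\tau_1^\theta+\dots+\tau_q^\theta\big).\tag3$$
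For $q\sim\nu$, its $\beta$-th moment is $g(\beta)/(\kappa'\mathbb EX^{-\beta})$. If $X$ has the law of $S$, this equals $\rho\chi$, where $\rho=\kappa\varphi(\beta)/\kappa'$.

### A.2. Proof of Lemma 1

Here $\rho>1$. For $T\in[1,\infty]$, define a map $\mathcal F_T$ on laws as follows. Take a school with ceiling $1$. Give each relevant child $i$ the value $X_i=\sum v^{-\theta}Y$, summed over her relevant children with ceiling $v\le T$, with an independent copy of $Y$ for each. Let $\mathcal F_TY$ be the sum of the $q$ smallest $X_i$, where $q$ is the school's capacity. This map is monotone in $T$ and in $Y$, and homogeneous in $Y$.

Let $\xi$ be Bernoulli$(1/2)$. By (2) and (3), $\mathcal F_\infty^k\xi$ has the law of $(\rho^k/2g(\beta))^\theta\sum_{i\le q}\tau_i^\theta$. It therefore tends to infinity in probability.

We claim that, realized on one tree, $\mathcal F_T^k\xi\uparrow\mathcal F_\infty^k\xi$ as $T\to\infty$. We use induction on $k$. Each $X_i$ converges by monotone convergence. For $T=1$, the expected number of $i$ with $X_i\le z$ is at most
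$$e^z\kappa'\int_0^\infty e^{-u\Phi}\,du,\qquad\text{where }\Phi=\kappa\int_0^1\mathbb E\big(1-e^{-Yv^{-\theta}}\big)\,dv.$$
This is finite if $Y$ is not almost surely zero. In that case only finitely many $X_i$ lie below any level, so the limit passes through the sum of the $q$ smallest. Also, with positive probability no $X_i$ vanishes, so $\mathcal F_1Y$ is not almost surely zero. This proves the claim.

We can thus fix finite $K_0$ and $T$ such that $\Pr(\mathcal F_T^{K_0}\xi\ge2)\ge1/2$ for each root capacity.

For a school $c$, let $Y_0(c)$ be the smallest $u_s^\theta$ among its relevant children. To define $Y_{k+1}(c)$, choose $q_c$ relevant children and add up $Y_k(c')$ over their relevant children $c'$ with $v_{c'}\le Tv_c$. Let $Y_{k+1}(c)$ be the minimum over all choices. At ceiling $1$, we have $Y_{k+1}=\mathcal F_TY_k$ in law, and $Y_0$ stochastically dominates $c_0\xi$ for some $c_0>0$. By monotonicity and homogeneity, $Y_{iK_0}$ dominates $2^ic_0\xi$ for each root capacity.

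Choose the least $i\ge1$ with $2^ic_0\ge A$, and put $K=iK_0$, $L=T^K$ and $d=2K+1$. All schools entering the recursion for $Y_K$ at the root have ceiling at most $L$. By induction from the leaves, every support of $\mathbb T(a,L,d)$ has $\sum_su_s^\theta\ge Y_K$. Finally, $Y_K\ge A$ with probability at least $1/2$. ∎

### A.3. Proof of Lemma 2

Here $\rho<1$. For $\delta>0$, define
$$Y_0(c)=\delta v_c^{-\theta},\qquad X_k(s)=\delta u_s^\theta+\sum_{c\text{ relevant child of }s}Y_k(c),$$
$$Y_{k+1}(c)=\delta v_c^{-\theta}+(1+\delta)\cdot\big(\text{sum of the $q_c$ smallest $X_k(s)$ among relevant children of }c\big).$$
Let $\chi_k=\mathbb EY_k^\beta$ at ceiling $1$, and let $S$ be as in A.1 with $\chi=1$. If $\chi_k\le1$, then (3) and the subadditivity of $z\mapsto z^\beta$ give
$$\chi_{k+1}\le\delta^\beta+\frac{(1+\delta)^\beta g(\beta)}{\kappa'\,\mathbb E(\delta+S)^{-\beta}}.$$
The right side tends to $\rho$ as $\delta\to0$. Fix $\delta<1$ for which it is at most $1$. Then $\chi_k\le1$ for all $k$.

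Let $K=\lfloor\theta\log L/\log(1+\delta)\rfloor+1$. The sum of $Y_K$ over the root's relevant children has the law of $\chi_K^\theta S$. So it is at most $\delta$ with probability at least $\sigma=\Pr(S\le\delta)$, which is positive because a positive stable law has support $[0,\infty)$.

On this event, follow the minimizing choices. We obtain a subtree whose schools lie at depths $2i_c+1$ with $i_c\le K$, and in which
$$\sum_c(1+\delta)^{i_c}v_c^{-\theta}+\sum_{s\ne\text{root}}u_s^\theta\le1.$$
Delete the schools with $v_c>L$ and their descendants. At most $L^\theta$ schools remain. Each has $i_c<K$, so it has its $q_c$ children. All thresholds are at most $1$. The result is therefore a support of $\mathbb T(1,L,2K+1)$ with $O(L^\theta)$ students. Since $1+Lu\le2+(Lu)^\theta$, the bound follows. ∎

### A.4. Proof of Lemma 3

Let $\Delta=\omega^{\varepsilon/4}$. Call a vertex *seen* if it is a root or has been discovered. We run $\lceil N/2\rceil$ trials.

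Each trial starts at an unused root that meets no revealed edge, and runs breadth-first search to depth $d$. At each vertex of depth less than $d$, it examines the unrevealed pairs one at a time, learning whether each is an edge and, if so, its mark. It aborts as soon as it finds an edge to a seen vertex or exceeds $\Delta$ vertices.

A trial reveals an edge to at most one other root, so a starting root always exists. The trials that do not abort give disjoint trees with the stated structure.

Condition on the earlier trials. Only $O(m\omega^{-3\varepsilon/4})$ vertices are ever seen, and each unrevealed pair is an edge with probability at most $aL/m$. So an edge to a seen vertex is found with probability $O(\Delta aL\omega^{-3\varepsilon/4})=o(1)$. The expected number of discovered vertices is at most $(d+1)(2\lambda aL)^d=o(\Delta)$. Thus the trial aborts with probability $o(1)$.

When a vertex is examined, the unseen vertices become its children independently. By Le Cam's Poisson approximation, its marked children can be coupled with a Poisson process with error $O((aL)^2/m)$. These errors sum to $o(1)$ over the trial.

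All but $o(m)$ vertices are unseen and undeleted. So the intensity lies in $[(1-2\eta)\lambda,(1+2\eta)\lambda]$ for the children of a school. It lies in $[(1-2\eta)\nu_q,(1+2\eta)\nu_q]$ for the capacity-$q$ children of a student. By thinning and superposition, we can couple the trial, up to probability $o(1)$, so that its tree arises from $\mathbb T^-$ by schools gaining children and students losing them. There is an analogous coupling with $\mathbb T^+$ and the opposite operations.

Hence each trial yields $\mathcal A$ with conditional probability at least $\sigma/2$. A Chernoff bound completes the proof. ∎

## Appendix B. Appendix to Section 4.2

### B.1. Proof of Lemma 4

Since $\varphi(\beta)>\lambda$, Lemma 1 applies to $\mathbb T^+$ for small $\eta$. Use it with $A=R^\theta$ to obtain $L$ and $d$.

Fix $x$ and a set $W$ of $k$ students, and put $x_0=x/R$, $y_0=R/(mx)$ and $a=R$. For large $m$, we have $ax_0\le\zeta$. Also $Ly_0\le1$, because $\beta+\varepsilon<1$ and $\omega\le m$.

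Call $c$ a root if $U_{sc}<x$ and $V_{sc}<y_0$ for some $s\in W$. These events are independent across schools, and $kR=o(m)$. So the number of roots lies in $[kR/4,2kR]$ with probability $1-e^{-\Omega(kR)}$.

Delete $W$ and apply Lemma 3 with $\varepsilon/2$. With probability $1-e^{-\Omega(kR)}$, we get between $kR/64$ and $2kR$ disjoint trees, each with at most $\omega^{\varepsilon/8}$ vertices, in which every support has $\sum_su_s^\theta\ge R^\theta$. As $k\ge j$, there are $e^{O(k\log\omega)}$ choices of $(W,x)$. A union bound shows that w.h.p. such trees exist for all $k$, $W$ and $x$.

Now take any feasible pair with $x_s\ge x$ for all $s\in W$. Discard the at most $k$ trees containing a school to which a member of $W$ is assigned. We claim that, for each remaining tree, some set of at most $\omega^{\varepsilon/8}$ students assigned to its schools has $\sum_sx_s^\theta\ge x^\theta$.

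If one of the students assigned to its schools has $x_s\ge x$, we are done. Otherwise, all of them have $U_{s,\mu(s)}=x_s<x$, and we build a support.

The root $c$ is preferred to her assignment by some $s\in W$ with $V_{sc}<y_0$. By stability, all students in $\mu(c)$ have rescaled $v$-mark below the ceiling of $c$. They are therefore relevant children of $c$, and we select $q_c$ of them. Each selected student $s$ has threshold $x_s/x_0$, and she prefers each of her relevant children $c'$ to her assignment. By stability again, all students in $\mu(c')$ lie below the ceiling of $c'$, so we can continue.

This produces a support, whose students satisfy $\sum_sx_s^\theta\ge R^\theta x_0^\theta=x^\theta$. The claim follows.

The trees have disjoint schools, so these sets of students are disjoint. Their union has at most $2kR\omega^{\varepsilon/8}\le k\omega^{\varepsilon/2}$ students and total at least $(kR/64-k)x^\theta\ge kRx^\theta/100$. ∎

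### B.2. Proof of Theorem 1(i)

Assume $(*)$ and the conclusion of Lemma 4, and take any feasible pair. Sort the values as $x_{(1)}\ge x_{(2)}\ge\cdots$. Put
$$M=\lfloor m\omega^{-\varepsilon}\rfloor,\qquad\Psi=\max_{i\le M}\,i\,x_{(i)}^\theta,$$
and let $k$ attain the maximum. At least $j$ students are unassigned, so $\Psi\ge j\omega^{-\varepsilon\theta}$. It follows that $k\ge j$ and $x_{(k)}\ge\omega^{-\varepsilon}(j/k)^\beta\ge\omega^{-\beta-\varepsilon}$. Moreover,
$$\sum_{i\le M}x_{(i)}^\theta\le j\omega^{-\varepsilon\theta}+\Psi\sum_{j<i\le M}\frac1i\le\Psi(1+\log\omega).$$

Apply Lemma 4 with the power of two $x\in(x_{(k)}/2,x_{(k)}]$. It gives at most $k\omega^{\varepsilon/2}$ students with
$$\sum_sx_s^\theta\ge\frac{R\Psi}{100\cdot2^\theta}>\Psi(1+\log\omega).$$
This forces $k\omega^{\varepsilon/2}>M$, so $k\ge m\omega^{-2\varepsilon}$.

By $(*)$, each of the $k$ students with the largest $x_s$ has rank at least $mx_{(k)}/8$. The average rank is therefore $\Omega(m\omega^{-\beta-3\varepsilon})$. Taking $\beta$ close to $\alpha$ and $\varepsilon$ small proves the claim. ∎

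## Appendix C. Appendix to Section 4.3

Write $\lfloor y\rfloor_2$ for the largest power of two not exceeding $y$.

### C.1. Proof of Lemma 5

Fix $\theta'\in(1/\alpha,\theta)$, and take $\eta$ so small that Lemma 2 applies to $\mathbb T^-$ with exponent $\theta'$. Let $L=R^e$ for a constant $e>\theta/(\theta-\theta')$. Put $x_0=h/(my)\le\zeta$, $y_0=y/h$ and $a=1$.

Call $s$ a root if $U_{sc}<x_0$ and $V_{sc}<y$. The number of roots lies in $[h/2,2\lambda h]$ with probability $1-e^{-\Omega(h)}$. Delete $c$ and apply Lemma 3 with exponent $1/2$. With probability $1-e^{-\Omega(h)}$, we obtain $q_c$ disjoint trees with supports as in Lemma 2. The cheapest support of a tree is found by dynamic programming.

Let $I$ consist of $(c,y)$ and of $(c',v_{c'}y_0)$ for every school $c'$ in these supports. Then $|I|=O(L^{\theta'})$. Let $O$ consist of $(c',\lfloor V_{sc'}\rfloor_2)$ for every student $s$ in the supports and every $c'\ne c$ with
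$$U_{sc'}<u_sx_0\quad\text{and}\quad V_{sc'}>Ly_0.\tag4$$
These constraints are large, because $Ly_0/2\ge L/(2\zeta m)$ and $L\ge2R$.

*Security.* Take a student $s$ in a support and a school $c'\ne c$ with $U_{sc'}<u_sx_0$. Either $c'$ is a relevant child of $s$, or (4) holds. In both cases $s$ is shut out of $c'$. If $s$ is not a root and $U_{sc}<u_sx_0$, then $V_{sc}\ge y$, so she is shut out of $c$ as well. Hence the $q_c$ roots secure $(c,y)$, and the children of each school in a support secure its constraint.

*Weight.* Condition on the marks at $c$ and on the marked box graph. The pairs that are not edges remain independent, with density at most $2$. Let $Z$ be the sum of $(Ly_0/V_{sc'})^\theta$ over the pairs in (4). It is a sum of independent variables in $[0,1]$, and
$$\mathbb EZ\le2m\sum_su_sx_0\cdot\frac{Ly_0}{\theta-1}=\frac{2}{\theta-1}\sum_sLu_s=O(L^{\theta'}).$$
By a Chernoff bound, $Z=O(L^{\theta'})$ with probability $1-e^{-\Omega(R)}$. The weight of $O$ is then at most
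$$2^\theta(Ly_0)^{-\theta}Z=O(R^\theta L^{\theta'-\theta})\,y^{-\theta}\le y^{-\theta}/2.$$
Removing one student changes none of these estimates. ∎

### C.2. Proof of Lemma 6

Let $\eta_1=(1-\bar q/\lambda)/4$ and $x_1=\eta_1/(my_1)=o(1)$. Call a pair *short* if $U_{sc}<x_1$ and $V_{sc}<y^*$.

Schools make offers along short pairs in priority order, and each student holds her best offer. Initially, every school makes all its offers with $V_{sc}<y_1$. After that, a school holding fewer than $q_c$ students makes its next offer, if it has one left.

At the end, let $\bar p_c$ be $y_1$ if $c$ made only initial offers, and just above its last offer otherwise. A student held by $c$ is assigned to $c$ in $\mu_{\bar{\mathbf p}}$, because any available school that she prefers would have made her an offer.

The outcome does not depend on the order of offers. Indeed, compare any run with a completed run, and consider its first offer that the completed run does not make. At that moment, the offering school has made exactly its offers of the completed run, and the others have made a subset of theirs. So it holds at least as many students as at the end of the completed run, and it would not make the offer.

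Fix $c$. With probability $1-e^{-\Omega(R)}$, there are at most $2\eta_1n$ initial offers, and $c$ has more than $R$ short pairs with $V_{sc}\ge y_1$; the expected number of the latter is $\Omega(\omega^\varepsilon)$. Condition on the numbers of short pairs below and above $y_1$ at each school, and assume both bounds.

Call a student *fresh* if she has received no offer. At most $2\eta_1n+\sum_{c'}q_{c'}\le(1-\eta_1)n$ students are ever held. Each later offer goes to a uniformly random student whom that school has not yet approached. So it reaches a fresh student with conditional probability at least $\eta_1$.

Postpone the non-initial offers of $c$ until no other school can act. From then on, count the vacancies at schools that have offers left. This count starts at most $q_c$, never increases, and drops with each offer to a fresh student. If $c$ ends with a vacancy, this last phase has more than $R$ offers, and fewer than $q_c$ of the first $\lfloor R\rfloor$ reach fresh students. This has probability $e^{-\Omega(R)}$. Finally, $me^{-\Omega(R)}=o(m/\omega)=o(j)$. ∎

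### C.3. Proof of Theorem 1(ii)

*Step 1: Choosing students to exclude.* Call $s$ *eligible* if $V_{sc}\ge\log\omega/(2m)$ for all $c$. These events are independent, and each has probability at least $\omega^{-0.6}$. So w.h.p. the number of eligible students is within a factor $2$ of its mean and is at least $4j$.

Associate with $s$ the constraints $(c,\lfloor V_{sc}\rfloor_2)$ for all $c$. Given eligibility, their expected weight is $O(m^\theta(\log\omega)^{1-\theta})=o(m^\theta)$. The expected number of them that are not large is $O(R)$. For each of those, Lemma 5 applied to the market without $s$ fails with probability $\omega^{-\Omega(1)}$, conditionally on her marks.

Hence, with conditional probability $1-o(1)$, her constraints have weight at most $m^\theta$ and all those that are not large have refinements. By Markov's inequality, w.h.p. at least $2j$ eligible students have both properties. Choose $2j$ of them, and let $O_0$ be the set of their constraints.

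*Step 2: Refining.* Call a large dyadic constraint with $y\le y^*$ *bad* if the procedure of Lemma 5 fails on it. The expected number of bad constraints is $O(m\log\omega)e^{-\Omega(R)}=o(j)$.

Given $O_i$, refine each of its members that has $y\le y^*$ and is not bad. Let $O_{i+1}$ be the union of the resulting sets $O$. The weight of $O_i$ is at most $2^{1-i}jm^\theta$. So the sets $O_i$ together contain at most
$$4j(my^*)^\theta=4m\omega^{-2\varepsilon\theta}$$
constraints with $y\le y^*$, and the process stops.

Let $\mathcal K$ be the union of all the sets $O_i$ and all the sets $I$. It has three properties:

- It shuts $2j$ students out of every school.
- Each of its members with $y\le y^*$ is secured or bad.
- Only $o(m)$ schools have a constraint with $y\le y^*$.

*Step 3: Filling the schools.* Let $p_c$ be the minimum of $\bar p_c$ from Lemma 6 and of all $y$ with $(c,y)\in\mathcal K$. If $p_c=\bar p_c$, then $\mu_{\mathbf p}(c)\supseteq\mu_{\bar{\mathbf p}}(c)$. Otherwise, $(c,p_c)$ is secured or bad. So the *deficit* $\sum_c(q_c-|\mu_{\mathbf p}(c)|)^+$ is w.h.p. at most $j$, by Markov's inequality. At least $2j$ students are unassigned.

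While some school has a deficit, raise its cutoff past one more student. This never decreases the number of unassigned students minus the deficit. That difference starts at $j$ or more, so an unassigned student always remains, and the step is always possible. We end with no deficit and at least $j$ unassigned students.

*Step 4: Bounding the expansions.* While some school has more than $q_c+b$ students, lower its cutoff just enough to exclude the one of lowest priority. No other school loses a student, and no unassigned student becomes assigned. We end with a feasible pair in which $0\le t_c\le b$ for all $c$.

Every school whose cutoff was lowered in this step has $t_c=b$, so there are at most $B/b$ of them. Since $b>\lambda-\bar q$, there is a constant $\gamma>0$ such that at least $\gamma m$ schools end with a cutoff of at least $y_1$.

*Step 5: Bounding the ranks.* For a fixed set $H$ of at least $\gamma m$ schools, let $\xi_s$ be the minimum of $\zeta$ and of all $U_{sc}$ with $c\in H$ and $V_{sc}<y_1$. These variables are independent, and $\Pr(\xi_s>x)\le e^{-\gamma my_1x/2}$. By an exponential moment bound,
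$$\Pr\Big(\sum_s\xi_s>\frac{8n}{\gamma my_1}\Big)\le(2/e^2)^n,$$
where $e$ is now Euler's number. There are at most $2^m\le2^n$ sets $H$, so w.h.p. $\sum_s\xi_s\le8n/(\gamma my_1)$ for all of them.

Take for $H$ the schools from Step 4. By $(*)$, student $s$ has rank $O(m\xi_s+\log^2m)$; this is trivial if $\xi_s=\zeta$. The average rank is therefore $O(1/y_1+\log^2m)=O(m\omega^{-\beta+3\varepsilon})$. Taking $\beta$ close to $\alpha$ and $\varepsilon$ small gives the bound.

Every step takes polynomially many operations once the marks are known. Given only the lists, the algorithm samples the marks from their conditional law. The $V$-marks at a school are sorted uniform variables. The gaps between a student's consecutive $U$-marks are independent exponentials, each with rate equal to the total popularity of the schools not yet listed. ∎

## Appendix D. Appendix to Section 5

### D.1. Proof of Theorem 2

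Put $\Lambda=\log(n/j)$ and $x=1/(50\bar w\Lambda)$. Call a pair *good* if $U_{sc}\le x$. W.h.p., $(*)$ holds and every school is in at most $2\bar wxn$ good pairs. Condition on such $U$-marks and on $\mathbf t$. The priorities remain independent and uniform. Let $J\ge j$ be the number of students minus the number of seats.

Run school-proposing deferred acceptance, revealing priorities as needed. Each offer goes to a uniformly random student whom that school has not yet approached. The process stops when exactly $J$ fresh students remain.

The number of offers is dominated by a sum of independent geometric variables with parameters $i/n$, for $j<i\le n$. This sum has mean at most $n\Lambda$ and variance at most $n^2$. So w.h.p. there are at most $2n\Lambda$ offers.

An offer by a school that has approached fewer than $n/2$ students is good with conditional probability at most $4\bar wx$. W.h.p., such offers include at most $16\bar wxn\Lambda$ good ones. At most $4\Lambda$ schools approach $n/2$ students, and they make at most $8\bar wxn\Lambda$ good offers in total. There are thus fewer than $n/2$ good offers. By $(*)$, a set $W$ of at least $n/2$ students has rank at least $mx/8$ in the resulting matching $\mu_0$.

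Condition on this run. We use the rural hospitals theorem (Roth 1986): all stable matchings of an instance assign the same set of students. In particular, students unassigned in $\mu_0$ are unassigned in every stable matching.

Fix an assigned $s\in W$. Delete $\mu_0(s)$ and all worse schools from her list, and resume the process with the resulting vacancy. It stops as soon as a fresh student receives an offer. Each offer is at least as likely to go to any given fresh student as to $s$. So, with probability at least $J/(J+1)$, the process stops without another offer to $s$.

In that case, the truncated instance has a stable matching that leaves $s$ unassigned. A stable matching of the original instance that gave her a school better than $\mu_0(s)$ would also be stable in the truncated instance. By the rural hospitals theorem, no such matching exists.

Hence the expected fraction of $W$ that does better than $\mu_0$ in some stable matching is at most $1/(j+1)$. By Markov's inequality, this fraction is below $3/4$ with probability at least $1-\frac4{3(j+1)}$. Then at least $n/8$ students have rank at least $mx/8$ in every stable matching. Since $\Lambda=\log(m/j)+O(1)$, the theorem follows. ∎
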